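\documentclass[10pt,conference]{IEEEtran}

\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Yasunaga--Fujiwara Bound on Uncorrectable Errors of Weight Half the Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A short, self-contained proof is given for the bounds of Yasunaga and Fujiwara
on the number of uncorrectable errors of weight $\lceil d/2 \rceil$ in a binary linear code of minimum distance $d$.
It rests on the fact that vectors of weight at most $\lceil d/2 \rceil$ in one coset have disjoint supports.
A single count covers both parities of $d$ and every trial set,
and the characterization of larger halves is not needed.
The count also removes the condition on the number of low-weight codewords
and halves the gap between the upper and lower bounds for trial sets.
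When the trial set consists of all nonzero codewords,
the error of the upper bound is expressed exactly as a sum over cosets.
\end{abstract}

\section{Introduction}

A syndrome decoder for a binary linear code corrects one error in each coset, namely a chosen vector of least weight.
If the minimum distance is $d$, its first failures occur at weight $\lceil d/2 \rceil$.
The number of these failures is the leading coefficient of the decoding error probability
on a binary symmetric channel with small crossover probability.

Wu~\cite{wu98} found this number for the first-order Reed-Muller codes.
For arbitrary binary linear codes, Helleseth, Kl\o ve, and Levenshtein~\cite[Corollary~7]{helleseth05}
bounded it from above by means of their {\em larger halves\/} and {\em trial sets}.
Yasunaga and Fujiwara~\cite{yasunaga08} added a lower bound for trial sets with few words of weight at most $2\lceil d/2 \rceil$.
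Their main result is stated as Theorem~1 for odd $d$ and Theorem~2 for even $d$.
Their Theorem~3 improves the even case when the trial set consists of all nonzero codewords.
The proofs start from a coordinate description of larger halves, taken from the proof of~\cite[Theorem~1]{helleseth05}.
Two lemmas bound four kinds of intersections between sets of larger halves,
and the larger halves belonging to only one codeword are then counted for each parity.
Theorem~3 takes a further argument about leftmost coordinates.
According to its abstract, the journal article~\cite{yasunaga10} relies on the same tools;
our comparisons are with the text of~\cite{yasunaga08}.

In this paper, we obtain all three theorems from one count of pairs of low-weight vectors in a common coset.
The only preparation is a one-line lemma, and no outside result is used.
Working with pairs means that we never have to decide which half of a codeword is the larger one.
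Thus the coordinate description disappears, together with the separate lemmas and counts for the two parities
and the argument about leftmost coordinates.
The resulting bound holds for every trial set of every nonzero binary linear code.

The ingredients have earlier sources.
The disjointness in Lemma~\ref{lem:disjoint} is the classical observation behind the Johnson bound~\cite[Chapter~17]{macwilliams};
see also the proof of~\cite[Lemma~4.1]{izhitskii25}.
The idea that two low-weight codewords can share an error only as their intersection is taken from~\cite{yasunaga08};
here it is read off from disjointness.
The inequality that finishes the count is that of Bonferroni.
Halves of minimum-weight words are also grouped by syndrome in~\cite{beverland25}, to compute failure counts for quantum codes.

Section~\ref{sec:def} fixes the definitions.
Section~\ref{sec:halfmd} contains the whole proof and recovers the three theorems of~\cite{yasunaga08}.
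Section~\ref{sec:refine}, on which that proof does not depend, sharpens the bound.

\section{Uncorrectable errors and trial sets}\label{sec:def}

Throughout, $C \subseteq \mathbb{F}_2^n$ is a nonzero linear code with minimum distance $d$.
We identify a vector with its support, so that $\cap$ and $\subseteq$ apply to vectors.
The Hamming weight of $\bm{x}$ is $w(\bm{x})$, and $A_i(U)$ is the set of vectors of weight $i$ in $U$.

Order $\mathbb{F}_2^n$ by weight, break ties lexicographically, and denote the resulting strict order by $\prec$.
We use only that $\prec$ is total and that $\bm{y} \prec \bm{x}$ implies $w(\bm{y}) \leq w(\bm{x})$.
The least vector of a coset of $C$ is its {\em leader}, and all its other vectors are {\em uncorrectable}.
We write $E^1_i(C)$ for the set of uncorrectable vectors of weight $i$.

A {\em larger half\/} of a nonzero codeword $\bm{c}$ is an inclusion-minimal vector $\bm{x}$ with $\bm{x}+\bm{c} \prec \bm{x}$.
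A set $T \subseteq C \setminus \{\bm{0}\}$ is a {\em trial set\/} if each inclusion-minimal uncorrectable vector
is a larger half of some word of $T$.
For example, $C \setminus \{\bm{0}\}$ is a trial set,
because $\bm{x}$ is uncorrectable exactly when $\bm{x}+\bm{c} \prec \bm{x}$ for some nonzero codeword $\bm{c}$.

Finally, put
\begin{equation*}
t = \left\lceil \frac{d}{2} \right\rceil, \qquad N = \binom{2t-1}{t} = \frac{1}{2}\binom{2t}{t},
\end{equation*}
and call a vector {\em short\/} if its weight is at most $t$.

\section{A Proof of the Bound for Weight Half the Minimum Distance}\label{sec:halfmd}

The minimum distance enters only through the following lemma.
\medskip
\begin{lemma}\label{lem:disjoint}
Two distinct short vectors in the same coset are disjoint.
One of them has weight $t$, and the other has weight $t$ or $t-1$.
\end{lemma}
\medskip
\begin{IEEEproof}
For such vectors $\bm{x}$ and $\bm{y}$, both claims follow from
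\begin{equation*}
2t-1 \leq d \leq w(\bm{x}+\bm{y}) = w(\bm{x})+w(\bm{y})-2w(\bm{x} \cap \bm{y}),
\end{equation*}
since $w(\bm{x}), w(\bm{y}) \leq t$.
\end{IEEEproof}
\medskip
\begin{theorem}\label{th:main}
Let $T$ be any trial set for $C$, and put $a = |A_{2t-1}(T)|$ and $b = |A_{2t}(T)|$. Then
\begin{equation*}
N(a+b) - ab - \binom{b}{2} \leq |E^1_t(C)| \leq N(a+b).
\end{equation*}
\end{theorem}
\medskip
\begin{IEEEproof}
Join two short vectors by an arrow whenever their sum is in $T$.
Label the arrow by this sum, and direct it from the larger vector (its {\em tail\/}) to the smaller one in the order $\prec$.

{\em There are $N(a+b)$ arrows.}
By Lemma~\ref{lem:disjoint}, an arrow amounts to an unordered splitting of a word of $T$
into parts of sizes $t, t-1$ or $t, t$.
A word of weight $2t-1$ or $2t$ has $N$ such splittings.

{\em The set of tails is $E^1_t(C)$.}
A short uncorrectable vector has weight $t$, by Lemma~\ref{lem:disjoint} applied to it and its leader.
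Hence every tail is in $E^1_t(C)$, and every $\bm{x} \in E^1_t(C)$ is a minimal uncorrectable vector.
As $T$ is a trial set, $\bm{x}+\bm{c} \prec \bm{x}$ for some $\bm{c} \in T$, so $\bm{x}$ is a tail.

{\em At most $ab+\binom{b}{2}$ pairs of arrows share a tail.}
If $\bm{x} \to \bm{y}$ and $\bm{x} \to \bm{z}$ are distinct arrows,
then $\bm{x}, \bm{y}, \bm{z}$ are pairwise disjoint by Lemma~\ref{lem:disjoint}, so
\begin{equation}
\bm{x} = (\bm{x}+\bm{y}) \cap (\bm{x}+\bm{z}).\label{eq:recover}
\end{equation}
Thus the unordered pair of labels determines $\bm{x}$, and with it both arrows.
The labels are distinct, and at least one has weight $2t$, because $\bm{y}$ or $\bm{z}$ has weight $t$.
There are $ab+\binom{b}{2}$ such pairs of labels.

Now let $r(\bm{x}) \geq 1$ be the number of arrows with tail $\bm{x} \in E^1_t(C)$. Then
\begin{align*}
0 \leq N(a+b) - |E^1_t(C)| &= \sum_{\bm{x}} \bigl(r(\bm{x})-1\bigr)\\
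&\leq \sum_{\bm{x}} \binom{r(\bm{x})}{2} \leq ab + \binom{b}{2},
\end{align*}
which is the assertion.
\end{IEEEproof}
\medskip

The gap between the two bounds is at most $b/N$ times the upper bound.
They are therefore asymptotically equal along any sequence of codes and trial sets with $b/N \to 0$.
The theorems of~\cite{yasunaga08} follow by substitution.

\subsection{Odd Minimum Distance}

Here $a = |A_d(T)|$, $b = |A_{d+1}(T)|$, and $N = \binom{d}{(d+1)/2}$.
Under the condition $N > a+b-1$, Theorem~1 of~\cite{yasunaga08} asserts
\begin{equation*}
N(a+b) - (2a+b-1)b \leq |E^1_t(C)| \leq N(a+b).
\end{equation*}
The term $(2a+b-1)b$ is twice $ab+\binom{b}{2}$, so Theorem~\ref{th:main} implies this without the condition.

\subsection{Even Minimum Distance}

Here $a = 0$, $b = |A_d(T)|$, and $N = \frac{1}{2}\binom{d}{d/2}$, and Theorem~\ref{th:main} reads
\begin{equation*}
Nb - \frac{b-1}{2}\,b \leq |E^1_t(C)| \leq Nb.
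\end{equation*}
Theorem~2 of~\cite{yasunaga08} gives the same upper bound and the lower bound $Nb-(b-1)b$, provided that $N > b-1$.
Theorem~3 of~\cite{yasunaga08} gives the lower bound $Nb - \lceil (b-1)/2 \rceil b$,
provided that $T = C \setminus \{\bm{0}\}$ and $N > \lceil (b-1)/2 \rceil$.
Both follow, for every trial set and without these conditions.

\subsection*{Remarks}

Theorems~1 and~2 of~\cite{yasunaga08} both assume $a+b \leq N$.
It is noted there that if this holds for $C \setminus \{\bm{0}\}$,
then no trial set can omit a nonzero codeword of weight at most $2t$.
The arrows give a stronger statement:
{\em a trial set $T$ with $a+b < 2N$ contains all nonzero codewords of weight at most $2t$.}

Indeed, suppose that such a codeword $\bm{c}$ is not in $T$,
and let $\bm{x}$ be any of the $2N$ parts in its $N$ splittings.
The coset of $\bm{x}$ contains the two short vectors $\bm{x}$ and $\bm{x}+\bm{c}$.
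If $\bm{x}$ is not the leader, it is a tail.
If it is the leader, then the second smallest vector of the coset is a tail, whose arrow must end at $\bm{x}$.
In either case an arrow joins $\bm{x}$ to some $\bm{z}$, and $\bm{z} \neq \bm{x}+\bm{c}$ because $\bm{c} \notin T$.
By Lemma~\ref{lem:disjoint}, the label $\bm{x}+\bm{z}$ meets $\bm{c}$ exactly in $\bm{x}$.
Different parts thus give different labels, so $a+b \geq 2N$.

\section{A Refinement of the Bound}\label{sec:refine}

For $T = C \setminus \{\bm{0}\}$, the count can be made exact coset by coset.
Let $K$ range over the cosets that contain a short vector, and let $s_K$ be the number of short vectors in $K$.
\medskip
\begin{theorem}\label{th:refine}
With $a = |A_{2t-1}(C)|$ and $b = |A_{2t}(C)|$,
\begin{align*}
N(a+b) - |E^1_t(C)| &= \sum_K \binom{s_K-1}{2}\\
&\leq \frac{ab}{2} + \frac{b(b-1)}{6}.
\end{align*}
\end{theorem}
\medskip
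\begin{IEEEproof}
Take $T = C \setminus \{\bm{0}\}$.
Any two short vectors in a coset are now joined by an arrow, so $N(a+b) = \sum_K \binom{s_K}{2}$.
The leader of $K$ is short, and its other short vectors have weight $t$, so $|E^1_t(C)| = \sum_K (s_K-1)$.
Subtraction gives the equality.

Since $\binom{s-1}{2} \leq \binom{s}{3}$ for $s \geq 1$,
it remains to bound the number of triples of short vectors in a common coset.
As in~(\ref{eq:recover}), such a triple is determined by any two of its three pairwise sums.
By Lemma~\ref{lem:disjoint}, these sums have weights $2t-1, 2t-1, 2t$ or $2t, 2t, 2t$.
A triple of the first kind takes up two of the $ab$ pairs in $A_{2t-1}(C) \times A_{2t}(C)$.
One of the second kind takes up three of the $\binom{b}{2}$ pairs from $A_{2t}(C)$.
Hence there are at most $ab/2 + \binom{b}{2}/3$ triples.
\end{IEEEproof}
\medskip

By the Remarks, a trial set with $a+b \leq N$ has the same $a$ and $b$ as the whole code.
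So wherever Theorem~1 or~2 of~\cite{yasunaga08} applies,
the term subtracted there may be divided by four, and by six if $d$ is even.

As an example, take the first-order Reed-Muller code of length $2^m$, $m \geq 2$.
Here $t = 2^{m-2}$, $a = 0$, and the $b = 2(2^m-1)$ words of weight $2t$ are the affine hyperplanes of $\mathbb{F}_2^m$.
If $s_K \geq 3$, then~(\ref{eq:recover}) shows that $K$ contains a flat of codimension two.
Conversely, the four translates of any such flat lie in one coset and cover all coordinates, so that coset has $s_K = 4$.
There are $(2^m-1)(2^m-2)/6$ classes of translates, and each contributes $3$ to the sum in Theorem~\ref{th:refine}.
This recovers the value due to Wu~\cite{wu98}:
\begin{equation*}
|E^1_t(C)| = (2^m-1)\binom{2^{m-1}}{2^{m-2}} - \binom{2^m-1}{2}.
\end{equation*}

\section{Concluding Remarks}

The bounds of~\cite{yasunaga08} for weight $\lceil d/2 \rceil$ have been derived, in a stronger form,
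from the disjointness of short vectors in a coset.
Disjointness of two vectors counts the arrows, and disjointness of three limits how often arrows share a tail.
Above weight $\lceil d/2 \rceil$, vectors in a coset may overlap.
The supplementary estimate for those weights in~\cite[Theorem~4]{yasunaga08} has not been treated here.

\begin{thebibliography}{9}

\bibitem{beverland25} M.E.~Beverland, M.~Carroll, A.W.~Cross, and T.J.~Yoder,
``Fail fast: techniques to probe rare events in quantum error correction,''
arXiv:2511.15177, Nov. 2025.

\bibitem{helleseth05} T.~Helleseth, T.~Kl\o ve, and V.~Levenshtein,
``Error-correction capability of binary linear codes,''
{\em IEEE Trans. Inform. Theory}, vol.~51, no.~4, pp.~1408--1423, Apr. 2005.

\bibitem{izhitskii25} T.~Izhitskii, ``Linear binary codes correcting one or more errors,''
arXiv:2512.12591, Dec. 2025.

\bibitem{macwilliams} F.J.~MacWilliams and N.J.A.~Sloane,
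{\em The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{wu98} C.K.~Wu, ``On distribution of Boolean functions with nonlinearity $\leq 2^{n-2}$,''
{\em Australasian Journal of Combinatorics}, vol.~17, pp.~51--59, Mar. 1998.

\bibitem{yasunaga08} K.~Yasunaga and T.~Fujiwara,
``Uncorrectable errors of weight half the minimum distance for binary linear codes,''
in {\em Proc. IEEE Int. Symp. Inform. Theory}, Toronto, Canada, July 2008; arXiv:0804.4042.

\bibitem{yasunaga10} K.~Yasunaga and T.~Fujiwara, ``On correctable errors of binary linear codes,''
{\em IEEE Trans. Inform. Theory}, vol.~56, no.~6, June 2010.

\end{thebibliography}
\end{document}
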